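# How Fitness Aggregation Determines the Length of Idealised Arms Races: A Threshold at the Median for Games with a Strict Equilibrium

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A competitive co-evolutionary algorithm (CoEA) condenses the payoffs of a solution against many opponents into one fitness value. Hevia Fajardo and Lehre showed on a BILINEAR problem that this choice can separate polynomial from exponential time. They asked what happens on other intransitive problems and with other aggregation methods.

We study both questions for arbitrary algorithms in a model with ideal variation. One *step* returns a uniformly random strategy whose aggregated fitness against chosen opponents exceeds a chosen threshold. Consider zero-sum games with at most $N$ strategies per side and a strict pure Nash equilibrium, and let both sides use the same method. With the worst interaction, $O(\log^2N)$ expected steps suffice on every such game. With any fixed quantile below the median, $(\log N)^{O(1)}$ suffice. With the median, a higher quantile or the average, there are games on which every algorithm needs $\Omega(N)$ steps, which is no better than blind sampling.

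Without a strict equilibrium, using the worst interaction on both sides can require $2^{\Omega(\sqrt{\log N})}$ steps. If the opponents use an optimistic quantile instead, every finite MAXIMIN problem is solved in $O(\kappa^2\log^4N)$ expected steps, given a bound $\kappa$ on the number of opponents needed to refute all suboptimal solutions.

## CCS CONCEPTS

• Theory of computation → Theory of randomized search heuristics.

## KEYWORDS

Competitive coevolution, Fitness aggregation, Runtime analysis, Hall of fame

## 1 INTRODUCTION

A competitive CoEA relies on an arms race. Each side evolves answers to the strategies of the other, and these answers become the next opponents. On an intransitive problem the race may go on for a very long time, even if each answer is easy to find. Since selection usually sees the interactions only through an aggregated value, the *fitness measure*, aggregation itself has been blamed for such failures [3].

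Runtime analyses of CoEAs treat particular algorithms on particular families of games, such as BILINEAR [14], DIAGONAL [15] and impartial combinatorial games [2]. Fitness measures were analysed by Hevia Fajardo and Lehre [12]. On BILINEAR over the integers, their $(1,\lambda)$ CoEA needs exponential time with the average payoff, while a version with deterministic mutation is polynomial with the worst payoff. They left open whether this extends to other intransitive problems, and how other measures behave.

Their result raises a more basic question. Does the failure belong to the algorithm, or to the average? To separate the two, we idealise variation. The algorithm names opponents and a fitness threshold, and receives a uniformly random strategy above the threshold. Apart from this it is unrestricted. We count these *steps*, that is, the length of the arms race. For a fixed fitness function this model is pure adaptive search, which optimises any function on $N$ points in $O(\log N)$ expected steps [22]. Anything beyond that is therefore a cost of co-evolution. For strategies encoded as bit strings, $\log N$ is the length of the encoding.

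After analysing a single run against fixed opponents in Section 3, we show in Section 4 that the failure belongs to the measure. There is a game with a strict equilibrium on which the average, the median and all higher quantiles need $\Omega(N)$ steps, whatever archive, opponent selection or weighting is used.

In Section 5 we show that the worst interaction succeeds on *every* finite zero-sum game with a strict equilibrium. A hall-of-fame CoEA with restarts needs $\log_2N+O(1)$ restarts and $O(\log^2N)$ steps in expectation. This result has a version without idealisation. With uniform mutation the algorithm finds the equilibrium with high probability, using $O(N\log^3N)$ payoff evaluations and storing $O(\log^2N)$ strategies in expectation. With the average it can need $\Omega(N^2/\log N)$ evaluations.

Section 6 locates the boundary for these games. Every fixed quantile below the median admits an algorithm with polylogarithmically many steps, so the threshold lies exactly at the median. Section 7 drops the equilibrium assumption. There the worst interaction on both sides is no longer enough, and we give a general bound for an asymmetric choice of measures.

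The closest earlier model is that of Rosin and Belew [19]. They count the strategies produced by idealised learners in win–lose games, where the learner for tests returns teams that jointly defeat a given set, and they do not compare aggregation methods. The counting idea in Section 5, that random survivors on one side eliminate many survivors on the other, comes from Cai's proof of $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ [4]. We add that a restarted elitist search performs this elimination at all payoff levels at once. Hazan and Koren [11] prove an $\tilde\Omega(\sqrt N)$ lower bound for best-response oracles, which lack the randomness of our steps. Specialised algorithms find a strict equilibrium with the optimal $O(N)$ evaluations [6, 7], and we do not improve on that count. To our knowledge, the algorithm-independent separation of fitness measures and the threshold at the median are new.

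## 2 PRELIMINARIES

A game is a function $g:\mathcal X\times\mathcal Y\to\mathbb R$ with $|\mathcal X|,|\mathcal Y|\le N$, where $N\ge2$. We call $x\in\mathcal X$ a *row* and $y\in\mathcal Y$ a *column*. Rows maximise and columns minimise. The MAXIMIN value is $v:=\max_x\min_yg(x,y)$, and a row attaining it is *optimal*. A pair $(x^*,y^*)$ is a *strict equilibrium* if

$$g(x,y^*)<g(x^*,y^*)<g(x^*,y)\qquad\text{for all }x\ne x^*,\ y\ne y^*.$$

In that case $v=g(x^*,y^*)$ and there is no other pure equilibrium. All remaining payoffs are arbitrary.

### 2.1 Fitness Measures

A *fitness measure* $F$ maps nonempty finite lists of reals to reals and satisfies $F(c,\dots,c)=c$. For a list $Q$ of columns and a list $P$ of rows, let

$$f_{\mathcal X}(x,Q):=F\big((g(x,y))_{y\in Q}\big),\qquad f_{\mathcal Y}(y,P):=F\big((-g(x,y))_{x\in P}\big).$$

Lists may contain repetitions, which act as weights. We write $F^{\rm avg}$ for the average. For $q\in[0,1]$, the *quantile* $F_q$ of a list of length $k$ is its $\max\{1,\lceil qk\rceil\}$-th smallest entry. Thus $F_0$ is the worst interaction, $F_{1/2}$ the lower median and $F_1$ the best interaction.

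### 2.2 Ideal Variation

**Definition 2.1 (Step).** In a *step* for the rows, the algorithm chooses a list $Q$ of previously generated columns and a threshold $\theta\in[-\infty,\infty)$. It receives a uniformly random element of $\{x\mid f_{\mathcal X}(x,Q)>\theta\}$, or is told that this set is empty. Steps for the columns are defined likewise.

An algorithm knows $N$. It starts with one uniformly random row and one uniformly random column, which count as two steps, and obtains all further strategies through steps. Payoffs between generated strategies, memory and computation are free. As in [12], we measure the time until the solution is first generated.

A *climb* against a fixed list starts with $\theta=-\infty$. It then repeatedly sets $\theta$ to the fitness of the last strategy received, until the set is empty. The strategies received are its *records*.

### 2.3 The Hall-of-Fame CoEA

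Algorithm 1 keeps all past improvements, following the hall of fame of [20]. It can use any single-objective search heuristic. The *records* of a run are its first sample and all strict improvements of the best fitness so far.

---

**Algorithm 1: Hall-of-Fame CoEA**

1. **Require:** a game $g$, a fitness measure $F$ and a search heuristic.
2. **Initialisation:** $P$ holds one uniform row and $Q$ one uniform column.
3. **for** each epoch **do**
4. &emsp;**Search:** run the heuristic afresh on $f_{\mathcal X}(\cdot,Q)$ and, independently, on $f_{\mathcal Y}(\cdot,P)$.
5. &emsp;**Update:** append the records of the two runs to $P$ and $Q$ respectively.

---

One possible heuristic is a climb. Another is the *uniform (1+1) EA*, which evaluates $N$ independent uniform samples and keeps the best. On bit strings this is mutation with rate $1/2$.

### 2.4 Tools

We use von Neumann's minimax theorem and the following standard results.

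- *Hoeffding.* A sum of $k$ independent $[0,1]$-valued variables is at least $t$ below its mean with probability at most $e^{-2t^2/k}$.
- *Chernoff.* A binomial variable with mean at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/3}$. One with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Uniform convergence* [21]. Suppose a class of sets cuts at most $\Pi$ different subsets out of any $2M$ points, and $M\ge2/\delta^2$. In $M$ independent samples, all empirical frequencies are within $\delta$ of the true probabilities, except with probability at most $4\Pi e^{-\delta^2M/8}$. For halfspaces in $\mathbb R^d$ with $d<2M$, Sauer's lemma gives $\Pi\le(2eM/(d+1))^{d+1}$.
- *Additive drift* [16]. If a nonnegative process starts at $V_0$ and decreases by at least $\delta$ per round in conditional expectation until it reaches $0$, then the expected number of rounds is at most $V_0/\delta$.

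## 3 ANALYSIS OF A SINGLE RUN

A *superlevel set* of a fitness function $f$ is a nonempty set of the form $\{f>\theta\}$. On a finite space this includes the nonempty sets $\{f\ge\theta\}$. The next lemma shows that one climb supplies a uniform sample from each of these sets.

**Lemma 3.1.** *For every superlevel set $S$, the first record of a climb that lies in $S$ is uniform on $S$. A climb has at most $1+\ln N$ records in expectation.*

PROOF. A climb ends at a maximiser, so it enters $S$. Until it does, every step draws uniformly from a superset of $S$. Given the past and given that the draw lands in $S$, it is uniform on $S$.

Now sort the strategies by decreasing fitness. The $i$-th strategy $x$ can only be a record if it is the first record in $\{f\ge f(x)\}$. This set has at least $i$ elements, so the probability is at most $1/i$. Summing over $i$ gives the bound. $\square$

For Algorithm 1 we need only an approximate form of uniformity.

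**Definition 3.2 (Spread).** Let $0<\pi\le1\le K$. A heuristic is *$(\pi,K)$-spread* on $f$ if the following holds for every superlevel set $S$. With probability at least $\pi$ some record lies in $S$. Given this, the first such record equals any fixed point with probability at most $K/|S|$.

A climb is $(1,1)$-spread. The uniform (1+1) EA is $(1-1/e,1)$-spread, because its first sample in $S$ is a record, is uniform on $S$, and exists with probability at least $1-(1-1/N)^N$. Its records form an initial part of a climb.

## 4 AVERAGES AND MEDIANS ARE INEFFICIENT FOR EVERY ALGORITHM

Call $F$ *majority-respecting* if $F(z)>0$ for every list $z$ of $\pm1$ entries with positive sum. Examples are $F^{\rm avg}$, symmetrically trimmed means and $F_q$ with $q\ge1/2$.

Call $F$ *win-sensitive* if $F(z)>0$ for every nonzero list of zeros and ones. This covers every measure that is strictly increasing in each payoff, such as soft minima and $(1-\gamma)F_0+\gamma F^{\rm avg}$ for arbitrarily small $\gamma>0$.

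**THEOREM 4.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $M$. Each game below has a strict equilibrium, and the bounds hold even for algorithms that know the game.*

*(a) There is a game with $M+1$ strategies per side and payoffs in $\{0,\pm1/M,\pm1\}$ with the following property. Every algorithm that uses only $F^{\rm avg}$ and quantiles $F_q$ with $q\ge1/2$, switching freely between them, generates $x^*$ or $y^*$ within $t\le cM$ steps with probability at most $8t/M$.*

*(b) For every majority-respecting $F$ and every $\Lambda\in\mathbb N$, there is a game of the same size on which the same bound holds for all algorithms that use $F$ with lists of length at most $\Lambda$.*

*(c) For every win-sensitive $F$, every $\Lambda\in\mathbb N$ and every $B\ge3$, there is a game with $B^2+1$ strategies per side on which such algorithms generate $x^*$ or $y^*$ within $t<B$ steps with probability at most $t/B$.*

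The idea is to let the equilibrium strategies win narrowly, while many other strategies look at least as fit against any available list. The main task is to handle all weightings at once.

**Lemma 4.2.** *There is a $c>0$ such that for all large $M$ some matrix $A\in\{\pm1\}^{M\times M}$ has the following property. For every probability vector $w$ with at most $cM$ nonzero entries, each of $Aw$ and $-A^{\top}w$ has at least $M/8$ entries that are at least $1/M$.*

PROOF. Choose $A$ uniformly at random. Fix $w$ and consider one row $a$. The heaviest coordinate of $w$ has weight at least $1/M$. With probability $1/2$ the row is $+1$ there. Independently, the other coordinates contribute a nonnegative sum with probability at least $1/2$. Hence $\Pr[a\cdot w\ge1/M]\ge1/4$.

Let $d=\lfloor cM\rfloor$. Halfspaces that depend on at most $d$ coordinates cut at most

$$\Pi=\binom Md\left(\frac{2eM}{d+1}\right)^{d+1}$$

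subsets out of $2M$ points. For a small enough constant $c$ and large $M$ we have $\Pi\le e^{M/1024}$. By uniform convergence with $\delta=1/8$, the claim for $Aw$ fails with probability at most $4\Pi e^{-M/512}=o(1)$. The same holds for $-A^\top$. $\square$

PROOF OF THEOREM 4.1. In each case we take a base game of *ordinary* strategies and add a row $x^*$ and a column $y^*$. For ordinary $x,y$ and some $\tau>0$ we set

$$g(x^*,y)=\tau,\qquad g(x,y^*)=-\tau,\qquad g(x^*,y^*)=0.$$

Then $(x^*,y^*)$ is a strict equilibrium. Until one of the two is generated, all lists are ordinary, so $x^*$ and $y^*$ have fitness $\tau$.

Suppose that, against each list with at most $t$ distinct ordinary entries, at least $H$ ordinary strategies have fitness at least $\tau$. Then every superlevel set that contains $x^*$ or $y^*$ has more than $H$ elements. By a union bound, the success probability within $t$ steps is at most $t/H$. It remains to choose the base game and $\tau$.

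For (a), take the matrix of Lemma 4.2 and $\tau=1/M$. Against any list, at least $M/8$ ordinary strategies have average payoff at least $1/M$. Fewer than half of their payoffs equal $-1$, so all their quantiles with $q\ge1/2$ equal $1$. Thus $H=M/8$ works.

For (b), use the same matrix. Let $\tau$ be the minimum of $F$ over the finitely many $\pm1$ lists with positive sum and length at most $\Lambda$.

For (c), split each side into $B$ blocks of size $B$, indexed modulo $B$. A row in block $i$ gets payoff $1$ against column block $i$, payoff $-1$ against column block $i+1$, and $0$ otherwise. Let $\tau$ be the minimum of $F$ over nonzero $0/1$ lists of length at most $\Lambda$. A list with fewer than $B$ distinct entries meets some block $i$ but not block $i+1$. If it is a list of columns, every row in block $i$ has a nonzero $0/1$ list of payoffs. If it is a list of rows, the same holds for every column in block $i+1$. Thus $H=B$ works. $\square$

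After scaling, the payoffs in (a) are integers with $O(\log M)$ bits. A narrow margin is to be expected in a hard instance for the average, since sampling according to average payoffs finds an $\varepsilon$-approximate mixed equilibrium in $O(\varepsilon^{-2}\log N)$ rounds when payoffs lie in $[-1,1]$ [10]. For quantiles the margin is irrelevant.

**Corollary 4.3.** *On the game of Theorem 4.1(a), with $N=M+1$, Algorithm 1 with $F^{\rm avg}$ and the uniform (1+1) EA makes $\Omega(N^2/\log N)$ evaluations before it archives $x^*$ or $y^*$, with probability at least $1/2$.*

PROOF. Given the past, each new record is uniform on a superlevel set, so the preceding proof applies to records. Let $t=\lfloor\min\{c,1/32\}M\rfloor$. The first $t$ archived strategies include $x^*$ or $y^*$ with probability at most $1/4$. By Lemma 3.1 and Markov's inequality, producing $t$ records takes $\Omega(N/\log N)$ epochs with probability at least $3/4$. Each epoch makes at least $N$ evaluations. $\square$

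## 5 THE WORST INTERACTION FINDS EVERY STRICT EQUILIBRIUM

With the worst interaction, Algorithm 1 needs no assumption on the game beyond the strict equilibrium.

**THEOREM 5.1.** *Consider Algorithm 1 with $F_0$ on a game with a strict equilibrium. Let $T$ be the number of epochs until $x^*\in P$ and $y^*\in Q$.*

*(a) With climbs, $\Pr[T>\lceil\log_2N\rceil+j+1]\le4^{-j}$ for all $j\in\mathbb N_0$, and the expected number of steps is $O(\log^2N)$.*

*(b) With any heuristic that is $(\pi,K)$-spread on the fitness functions that occur, $\mathbb E[T]=O(K\pi^{-2}\log N)$.*

*(c) With the uniform (1+1) EA, $O(\log N)$ epochs suffice with probability at least $1-1/N$. In expectation these epochs make $O(N\log^3N)$ evaluations and archive $O(\log^2N)$ strategies.*

We track the strategies that still appear to guarantee more than the value of the game. With $P_t,Q_t$ the archives after $t$ epochs, let

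$$R_t:=\{x\mid g(x,y)>v\text{ for all }y\in Q_t\},\qquad C_t:=\{y\mid g(x,y)<v\text{ for all }x\in P_t\}.$$

Both sets can only shrink. The algorithm does not know $v$, but its runs pass through these sets on their way up.

**Lemma 5.2.** *With a $(\pi,K)$-spread heuristic, $Z_t:=|R_t||C_t|$ satisfies*

$$\mathbb E[Z_{t+1}\mid P_t,Q_t]\le\Big(1-\frac{3\pi^2}{4K}\Big)Z_t.$$

PROOF. Assume $Z_t>0$. Then $R_t$ and $C_t$ are superlevel sets of the two fitness functions. With probability at least $\pi^2$ both runs enter their sets. Condition on this, and let $x\in R_t$ and $y\in C_t$ be the first records inside. They are independent, and both are archived.

Let $a$ be the fraction of rows $x'\in R_t$ with $g(x',y)\le v$. Let $b$ be the fraction of columns $y'\in C_t$ with $g(x,y')\ge v$. Then $Z_{t+1}\le(1-a)(1-b)Z_t$.

Put $p=\Pr[g(x,y)\le v]$. The spread condition gives $\mathbb E[a]\ge p/K$ and $\mathbb E[b]\ge(1-p)/K$. Since $a$ depends only on $y$ and $b$ only on $x$,

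$$\mathbb E[(1-a)(1-b)]\le\Big(1-\frac pK\Big)\Big(1-\frac{1-p}K\Big)\le\Big(1-\frac1{2K}\Big)^2\le1-\frac3{4K}.$$

If a run misses its set, we still have $Z_{t+1}\le Z_t$. $\square$

**Lemma 5.3.** *If $Z_t=0$, then one equilibrium strategy is archived, and the other is the unique maximiser of its fitness function in all later epochs.*

PROOF. By symmetry assume $R_t=\emptyset$. Then $g(x^*,y)\le v$ for some $y\in Q_t$, and strictness forces $y=y^*$. Against any list containing $y^*$, the row $x^*$ has fitness $v$, while every other row $x$ has fitness at most $g(x,y^*)<v$. $\square$

PROOF OF THEOREM 5.1. Lemma 5.2 and Markov's inequality give

$$\Pr[Z_t>0]\le N^2\Big(1-\frac{3\pi^2}{4K}\Big)^t.$$

Once $Z_t=0$, Lemma 5.3 shows that each epoch archives the missing strategy with probability at least $\pi$. This proves (b).

For climbs, $\pi=K=1$. The bound becomes $N^24^{-t}$, and one further epoch suffices. Given the past, an epoch takes $O(\log N)$ expected steps by Lemma 3.1. This proves (a).

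For (c), take $K=1$ and $\pi=1-1/e$. A fixed number $t=O(\log N)$ of epochs then suffices with probability at least $1-1/N$. During these epochs the expected archive size is $O(t\log N)$. Each epoch evaluates $2N$ samples against an archive, which gives $O(Nt^2\log N)$ expected evaluations. $\square$

Part (c) is optimal up to the logarithmic factor, because even a game with a single column can require $\Omega(N)$ evaluations.

## 6 EVERY QUANTILE BELOW THE MEDIAN IS EFFICIENT

Under $F_0$ a single defeat removes a strategy for good. Under $F_q$ with $q>0$ defeats can be outweighed, so strategies can return and the argument of Section 5 fails. Nevertheless, it is enough that a minority of opponents can veto a strategy.

**THEOREM 6.1.** *For every fixed $q\in(0,1/2)$ there is an algorithm that uses only $F_q$ and finds the strict equilibrium of every game that has one in $(\log N)^{O(1)}$ expected steps.*

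Blind sampling generates both equilibrium strategies in $O(N)$ expected steps. Together with Theorems 4.1 and 5.1, this classifies all quantiles.

**Corollary 6.2.** *Fix $q\in[0,1]$ and let both sides use $F_q$. Over games with a strict equilibrium, the optimal worst-case expected number of steps is $(\log N)^{O(1)}$ if $q<1/2$, and $\Theta(N)$ if $q\ge1/2$.*

The exponent in Theorem 6.1 does not depend on $q$, but it is large and we have not optimised it. In this section constants may depend on $q$. Since $N$ is only an upper bound, we may assume that it is sufficiently large. Set

$$n=\lceil\ln N\rceil,\quad\varepsilon=\frac{1/2-q}{4},\quad k=n^4,\quad r=\lceil qk\rceil,\quad d=\lceil2n/\varepsilon\rceil,\quad s=k^3,\quad\eta=k^{-3}.$$

We first compare $v$ with a given level $\theta$. In the pair $(x,y)$, the row *loses* if $g(x,y)\le\theta$ and the column *loses* if $g(x,y)\ge\theta$. At least one of them loses. Let $\ell(x,y)$ be the indicator that the row loses, and let $\ell(x,w)$ be its mean when $y$ has distribution $w$. We identify a list with the uniform distribution on its entries.

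For a list $J$ of columns, let $L_J(x)$ be the number of entries to which $x$ loses. If $J$ has length $k$, then

$$S(J):=\{x\mid f_{\mathcal X}(x,J)>\theta\}=\{x\mid L_J(x)\le r-1\}.$$

We write $J\sim w^k$ for a list of $k$ independent draws from $w$.

---

**Algorithm 2: DUEL($\theta$)**

1. **Initialisation:** $w$ and $u$ are the point masses on the initial column and the initial row.
2. **for** each round **do**
3. &emsp;**Sampling:** $s$ times, draw $J\sim w^k$ and make a step for a row with $f_{\mathcal X}(x,J)>\theta$. Also, $s$ times, draw $I\sim u^k$ and make a step for a column with $f_{\mathcal Y}(y,I)>-\theta$.
4. &emsp;**if** one of these steps found an empty set **then return** its list.
5. &emsp;**Update:** look for a list $h$ of $n$ sampled columns such that every sampled row loses to at least a fraction $1/2-\varepsilon$ of $h$. If there is one, set $w\leftarrow(1-\eta)w+\eta h$. Otherwise take a list $h$ of $n$ sampled rows with the corresponding property and set $u\leftarrow(1-\eta)u+\eta h$.

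---

**Lemma 6.3.** *In line 5, one of the two lists exists.*

PROOF. Apply the minimax theorem to $\ell$ on the $s\times s$ table of this round's samples. Either some mixture of the columns makes every row lose with probability at least $1/2$, or some mixture of the rows makes every column lose with probability at least $1/2$. As in [1, 17], draw $n$ entries from this mixture. By Hoeffding's inequality the resulting list fails with probability at most $se^{-2\varepsilon^2n}<1$. $\square$

We analyse the rows; the columns are symmetric. The potential uses clipped exponential weights, as in MadaBoost [8]. Boosting from random counterexamples also appears in [9]. Define

$$a(j):=\min\{1,(1-\varepsilon)^{j-r+1}\},\qquad\psi(j):=\sum_{i\ge j}a(i),\qquad\Psi(J):=1+\sum_{x\in\mathcal X}\psi(L_J(x)).$$

The function $\psi$ is decreasing. It equals $a(j)/\varepsilon$ for $j\ge r-1$, and $r-1-j+1/\varepsilon$ for $j\le r-1$. Hence

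$$a(j)/\varepsilon\le\psi(j)\le k\,a(j)\qquad\text{and}\qquad0\le\ln\Psi(J)\le2n.\tag{1}$$

Our potential is

$$\Phi(w):=\mathbb E_{J\sim w^{k+1}}[\ln\Psi(J)].$$

Two weights on the rows are relevant:

$$\nu(x):=\mathbb E_{J\sim w^k}\left[\frac{a(L_J(x))}{\Psi(J)}\right],\qquad D(x):=\Pr[\text{one row step in line 3 returns }x].$$

The weight $\nu$ determines how $\Phi$ changes, but the algorithm samples from $D$. The difficulty is that a large group of rows just outside $S(J)$ can dominate $\Psi(J)$ and yet be invisible to a step with list $J$. The next lemma shows that the randomness of $J$ exposes such rows.

**Lemma 6.4.** *Let $x$ be a row and $p=\ell(x,w)$.*

*(i) If $p>q+1/d$, then $\nu(x)\le2e^{-2n}$.*

*(ii) If $p\le q+1/d$, then $\nu(x)\le O(n)\,D(x)+e^{-2n}$.*

PROOF. The variable $L:=L_J(x)$ is binomial with parameters $k$ and $p$. If $L\ge r-1+d$, then $a(L)\le(1-\varepsilon)^d\le e^{-2n}$. As $\Psi\ge1$, these outcomes contribute at most $e^{-2n}$ to $\nu(x)$.

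In case (i), the event $L<r-1+d$ requires $L$ to be at least $k/d-d$ below its mean. By Hoeffding's inequality this has probability $e^{-\Omega(n^2)}\le e^{-2n}$, which proves (i).

In case (ii), first consider $L\le r-1$. Then $x\in S(J)$ and $\Psi(J)\ge|S(J)|$, so these outcomes contribute at most $D(x)$. If $p=0$ we are done. Assume $p>0$ and note that $p<1$.

It remains to treat $r\le L<r-1+d$. Define the rank of $x$ and its conditional mean reciprocal by

$$\rho_J:=|\{x'\mid L_J(x')\le L_J(x)\}|,\qquad\varphi(j):=\mathbb E[1/\rho_J\mid L=j].$$

Since $\Psi(J)\ge\rho_J\,\psi(L)\ge\rho_J\,a(L)$, the outcome $L=j$ contributes at most $\Pr[L=j]\,\varphi(j)$.

We claim that $\varphi$ is nonincreasing. Given $L=j$, the list consists, up to order, of $j$ independent draws from $w$ conditioned on $x$ losing and $k-j$ independent draws conditioned on $x$ not losing. Replace one draw of the first kind by a fresh draw of the second kind. Up to order, the new list $J'$ has the conditional law given $L=j-1$. The loss count of every row falls by at most one, so

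$$\{x'\mid L_{J'}(x')\le j-1\}\subseteq\{x'\mid L_J(x')\le j\}.$$

Thus $\rho_{J'}\le\rho_J$, which proves the claim.

For $r-1\le j<k$ we have

$$\frac{\Pr[L=j+1]}{\Pr[L=j]}=\frac{(k-j)\,p}{(j+1)(1-p)}\le\frac{(1-q+1/k)(q+1/d)}{q\,(1-q-1/d)}=1+O(1/d).$$

Hence $\Pr[L=j]\le O(1)\Pr[L=r-1]$ for all $j$ with $r\le j<r-1+d$. These outcomes therefore contribute at most $O(d)\Pr[L=r-1]\,\varphi(r-1)$ in total.

Finally, if $L=r-1$, then $x\in S(J)$ and $\rho_J=|S(J)|$. So $\Pr[L=r-1]\,\varphi(r-1)\le D(x)$. Since $d=O(n)$, (ii) follows. $\square$

**Lemma 6.5.** *Suppose that $\Pr_{J\sim w^k}[S(J)\ne\emptyset]\ge1/2$, and that the rows with $\ell(x,h)<1/2-\varepsilon$ have total $D$-weight at most $k^{-2}$. Then*

$$\Phi((1-\eta)w+\eta h)\le\Phi(w)-\varepsilon\eta/8.$$

PROOF. Appending a column $y$ to a list $J$ multiplies $\Psi(J)$ by $1-z$, where

$$z=\sum_x\frac{a(L_J(x))\,\ell(x,y)}{\Psi(J)}.$$

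By (1), $z\in[0,\varepsilon]$. On this interval $-z/(1-\varepsilon)\le\ln(1-z)\le-z$.

Let $G(t):=\Phi((1-t)w+th)$. Then $G'(0)$ is $k+1$ times the change in $\mathbb E[\ln\Psi]$ when one of the $k+1$ entries is drawn from $h$ instead of $w$. Therefore

$$G'(0)\le(k+1)\sum_x\nu(x)\left(\frac{\ell(x,w)}{1-\varepsilon}-\ell(x,h)\right).\tag{2}$$

Call a row *exceptional* if $\ell(x,w)>q+1/d$ or $\ell(x,h)<1/2-\varepsilon$. By Lemma 6.4, the exceptional rows have total $\nu$-weight at most $2Ne^{-2n}+O(n)k^{-2}=o(1/k)$. For them the bracket in (2) is at most $2$. For every other row it is at most

$$\frac{q+1/d}{1-\varepsilon}-\frac12+\varepsilon\le(q+\varepsilon)-\frac12+\varepsilon=-2\varepsilon.$$

If $S(J)\neq\emptyset$, then $\Psi(J)\ge2$. Using (1), the total weight satisfies

$$\sum_x\nu(x)\ge\mathbb E\left[\frac{\Psi(J)-1}{k\,\Psi(J)}\right]\ge\frac1{4k}.$$

Substituting into (2) gives $G'(0)\le-\varepsilon/2+o(1)\le-\varepsilon/4$.

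The second derivative $G''(t)$ is $k(k+1)$ times a second difference of expectations of $\ln\Psi$. By (1), $|G''|\le4nk(k+1)$ on $[0,1]$. Taylor's theorem yields

$$G(\eta)-G(0)\le-\varepsilon\eta/4+2nk(k+1)\eta^2\le-\varepsilon\eta/8.\qquad\square$$

**Lemma 6.6.** *For every game and every $\theta$, DUEL($\theta$) returns after $O(nk^3)$ rounds in expectation.*

PROOF. Let $V$ be $1$ plus the sum of the row and column potentials, and set $V=0$ once the algorithm returns. By (1), $V\le1+4n$.

Fix the state at the start of a round. If on one side a step finds an empty set with probability more than $1/2$, the algorithm returns with probability at least $1-2^{-s}$.

Otherwise the first condition of Lemma 6.5 holds on both sides. There are at most $N^n\le e^{n^2}$ lists of $n$ columns. Consider one that violates the second condition. It can be chosen in line 5 only if all $s$ row steps miss a set of $D$-weight more than $k^{-2}$. This has probability at most $e^{-s/k^2}=e^{-k}$. The same holds for lists of rows.

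In both cases, except with probability $e^{-\Omega(k)}$, the algorithm returns or Lemma 6.5 applies to the updated side. The potential of the other side does not change. Hence $V$ has drift $\Omega(\eta)$ towards $0$, and the additive drift theorem gives the bound. $\square$

It remains to run the duel at the unknown level $v$. We use Megiddo's parametric search [18].

PROOF OF THEOREM 6.1. Suppose DUEL($\theta$) returns a list $J$ of columns. Then $x^*\notin S(J)$, so $g(x^*,y)\le\theta$ for some $y\in J$. This implies $v\le\theta$, and if $\theta=v$ it implies $y^*\in J$. In the same way, a returned list of rows implies $v\ge\theta$, and it contains $x^*$ if $\theta=v$.

We can test whether a column $y$ equals $y^*$ with two climbs. Climb against the list $(y)$ to a best response $x$, then against $(x)$ to a best response $y'$. If $g(x,y')=g(x,y)$, then $(x,y)$ is a pure equilibrium and so equals $(x^*,y^*)$. If $y=y^*$, this equality does hold. Rows are tested likewise.

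Let TEST($\theta$) run DUEL($\theta$) and test every entry of the returned list. It either finds the equilibrium, or establishes $\theta\ne v$ and tells us which of the two is larger. It never errs. By Lemmas 3.1 and 6.6 it takes $n^{O(1)}$ expected steps, uniformly in $\theta$.

Now simulate DUEL($v$). Replace each of its steps by a climb, and take the first record above the threshold or report that there is none. By Lemma 3.1 this has the correct distribution. The simulation depends on $v$ only through comparisons of $v$ with observed payoffs $z$, and it makes $n^{O(1)}$ of these in expectation. Resolve each comparison by TEST($z$).

Either some test finds the equilibrium, or the simulated duel returns a list containing $x^*$ or $y^*$. In the second case, testing the entries of that list completes the search. $\square$

## 7 GAMES WITHOUT A STRICT EQUILIBRIUM

We now look for an optimal row in an arbitrary finite game. A column $y$ *refutes* a row $x$ if $g(x,y)<v$. In the spirit of [19], a *teaching set* is a set of columns that together refute all non-optimal rows. A strict equilibrium gives the teaching set $\{y^*\}$. The BILINEAR function $xy-\alpha x-\beta y$ of [12], on an integer box with the optimum in its interior, has the teaching set $\{\alpha-1,\alpha+1\}$.

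**THEOREM 7.1.** *(a) Given $\kappa\in\mathbb N$, there is an algorithm that uses $F_0$ for rows and $F_{1-1/(2\kappa)}$ for columns, and generates an optimal row in $O(\kappa^2\log^4N)$ expected steps on every game with a teaching set of size at most $\kappa$.*

*(b) Let $j$ be sufficiently large and $N=2^{2j^2}+2$. For every algorithm that uses only $F_0$, there is a game with a teaching set of size two on which, with probability at least $1/2$, no optimal row is generated within $2^{j-2}$ steps.*

In (a), a column is rewarded for refuting a share of the rows, however badly it does against the rest. Jensen [13] argued for asymmetric fitness on such problems. The proof combines Lemma 3.1 with a sampling argument in the style of [5, 19].

PROOF. (a) Let $s=2\kappa\lceil6\ln(2N)\rceil$. Keep an archive $Q$ of columns, starting with the initial column. In each epoch, run $s$ independent climbs against $Q$. For every fitness value $\theta$ of a record, let $P_\theta$ list the first record of each climb with fitness at least $\theta$. Run a column climb against each $P_\theta$ and append its last record to $Q$. By Lemma 3.1, an epoch takes $O(s\log^2N)$ expected steps.

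Let $S$ be the set of rows not refuted by $Q$ at the start of the epoch. It is a superlevel set and contains all optimal rows. One of the lists, which we call $P$, belongs to the smallest record value that is at least $v$. It consists of $s$ independent uniform samples from $S$.

A column that refutes less than a fraction $1/(4\kappa)$ of $S$ refutes more than $s/(2\kappa)$ entries of $P$ with probability at most $e^{-s/(12\kappa)}\le1/(2N)$. So with probability at least $1/2$ no such column does. Assume this, and assume that $P$ contains no optimal row.

A column has fitness above $-v$ against $P$ exactly when it refutes more than $s/(2\kappa)$ entries. Some member of the teaching set refutes at least $s/\kappa$ entries. Hence the last record of the column climb also has fitness above $-v$, and so it refutes at least a fraction $1/(4\kappa)$ of $S$.

Since $S$ never grows and is never empty, this can happen at most $4\kappa\ln N$ times. An optimal row is therefore generated within $O(\kappa\log N)$ expected epochs.

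(b) Let $M=2^{2j^2}$ and $\delta=2^{-j}$. Take an $M\times M$ base game whose payoffs are independently $0$ with probability $\delta$ and $1$ otherwise. By Chernoff and union bounds, we can fix an outcome with two properties:

- every column gives payoff $0$ to at most $2\delta M$ rows;
- for every set of at most $j$ rows, at least $\sqrt M/2$ columns give payoff $0$ to all of them.

Colour the base rows independently and uniformly with colours $1$ and $2$. Add columns $y_1,y_2$, where $y_i$ gives payoff $0$ to the rows of colour $i$ and payoff $1$ to the others. Add a row $x^*$ with payoff $1$ against every column. Then $x^*$ is the only optimal row, and $\{y_1,y_2\}$ is a teaching set.

Couple the first $t=2^{j-2}$ steps on this game with a run on the base game, which is independent of the colours. Suppose the two runs agree so far. A step on the full game can be made to agree with the base step unless it draws an added strategy. There are three cases in which this is possible.

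- In a row step, a nonempty superlevel set contains at least $M-2\delta Mt=M/2$ base rows. So $x^*$ is drawn with probability at most $2/M$.
- In a column step that admits all columns, or whose list has at most $j$ distinct rows, a nonempty superlevel set contains at least $\sqrt M/2$ base columns. So $y_1$ or $y_2$ is drawn with probability at most $4/\sqrt M$.
- In any other column step, $y_1$ or $y_2$ is admitted only if all rows in the list have the same colour. For each step of the base run, this has probability at most $2^{-j}$.

The runs therefore separate with probability at most $t(4/\sqrt M+2^{-j})\le1/2$. The base run never generates $x^*$, so the claim holds for some fixed colouring. $\square$

## 8 CONCLUSIONS

Under ideal variation, the contrast between average and worst payoff found in [12] is a property of the measures themselves. When both sides use the worst interaction, or any fixed quantile below the median, polylogarithmically many steps suffice on every game with a strict equilibrium. With the median, a higher quantile or the average, no algorithm beats blind sampling by more than a constant factor in the worst case. Without a strict equilibrium, the worst interaction on both sides can fail, and an optimistic quantile for the opponents restores efficiency when a small teaching set exists.

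These bounds count steps, and a step may be expensive for a real mutation operator. Theorem 5.1(b) reduces the number of epochs of a concrete CoEA to a question about its single-objective heuristic, namely how evenly it enters superlevel sets. Bounding this spread for local mutation on structured games is open. So is the classification of the rank-weighted means not covered by Theorem 4.1, such as the mean of the worst third of the interactions.

## REFERENCES

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355, 1994.

[2] A. Benford and P. K. Lehre. A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177, 2024.

[3] A. Bucci. *Emergent Geometric Organization and Informative Dimensions in Coevolutionary Algorithms*. PhD thesis, Brandeis University, 2007.

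[4] J.-Y. Cai. $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *Journal of Computer and System Sciences*, 73(1):25–35, 2007.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[6] J. Dallant. An optimal deterministic algorithm for finding a strict saddlepoint. arXiv:2607.22312, 2026.

[7] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild. An optimal randomized algorithm for finding the saddlepoint. In *ESA*, 2024.

[8] C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. In *COLT*, 2000.

[9] G. Głuch and R. Urbanke. Exponential separation between two learning models and adversarial robustness. In *NeurIPS*, 2021.

[10] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2):53–58, 1995.

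[11] E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

[12] M. A. Hevia Fajardo and P. K. Lehre. How fitness aggregation methods affect the performance of competitive CoEAs on bilinear problems. In *GECCO*, pages 1593–1601, 2023.

[13] M. T. Jensen. A new look at solving minimax problems with coevolution. In *Metaheuristics: Computer Decision-Making*, 2003.

[14] P. K. Lehre. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. *Algorithmica*, 2024.

[15] P. K. Lehre and S. Lin. Overcoming binary adversarial optimisation with competitive coevolution. In *PPSN*, 2024. arXiv:2407.17875.

[16] J. Lengler. Drift analysis. In *Theory of Evolutionary Computation*, pages 89–131. Springer, 2020.

[17] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

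[18] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4(4):414–424, 1979.

[19] C. D. Rosin and R. K. Belew. A competitive approach to game learning. In *COLT*, 1996.

[20] C. D. Rosin and R. K. Belew. New methods for competitive coevolution. *Evolutionary Computation*, 5(1):1–29, 1997.

[21] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

[22] Z. B. Zabinsky, G. R. Wood, M. A. Steel, and W. P. Baritompa. Pure adaptive search for finite global optimization. *Mathematical Programming*, 69:443–448, 1995.
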